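\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\Path}{\mathrm{Path}}

\title{Computing Least Template Invariants from Few Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact computation of least inductive template invariants of affine programs over the reals. For $N$ abstract semantic equations with $p_1,\dots,p_N$ paths, the SMT-based strategy improvement algorithm of Gawlitza and Monniaux takes at most $N+\prod_i p_i$ steps. We give a randomized algorithm that always returns the least invariant and never takes more than $P=\sum_i p_i$ steps. With high probability it takes at most $\kappa(\log_2P+2)$ steps, where $\kappa$ is the smallest number of paths that already yield this invariant. With the SMT solver as an oracle, its expected running time is polynomial in $\kappa$ and the size of the input, even when $P$ is exponential. The algorithm stores the paths it finds and evaluates them by SMT solving instead of linear programming. A variant runs in polynomial space, and its expected number of steps is within a polynomial factor of the shortest strategy iteration. Conversely, there are systems with $O(n)$ paths on which every strategy iteration takes at least $2^n$ steps.
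\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A template linear constraint analysis \cite{SSM} fixes a matrix $T$ and describes the states at a program point by a set $\{x\mid Tx\le d\}$. The best inductive bounds $d$ form the least solution of a system of monotone equations. Precision is gained by abstracting at loop heads only. Each right-hand side then becomes a maximum over the paths through a loop-free piece of code, and these can be exponentially many.

Gawlitza and Monniaux \cite{GM11} solve such systems without listing the paths. They maintain a \emph{strategy}, which selects one path for each of the $N$ equations. An SMT solver proposes better paths, and a linear program evaluates the new selection. Their main theorem \cite[Section~6]{GM11} states that the least solution, if it has no component $\infty$, is reached within
\[
  |\Sigma|+N \quad\text{steps},\qquad |\Sigma|=p_1p_2\cdots p_N,
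\]
where $p_i$ is the number of paths of equation $i$. The journal version \cite{GM12} also admits infinite bounds and strict inequalities. For a loop with $b$ successive tests and a template with $m$ rows, the bound is at least $2^{bm}$, although the loop body has only $2^b$ paths.

Some exponential behavior has to be expected, because the associated decision problem is $\Pi_2^p$-complete \cite{GM11}. But a program may have many paths of which only a few matter for its invariant. We would like the cost of the analysis to depend on the number of these, without knowing in advance which they are.

\paragraph{Our Contribution}
Let $P=p_1+\dots+p_N$. Call a set of paths a \emph{core} if deleting all other paths leaves the least solution unchanged, and let $\kappa\le P$ be the size of a smallest core. Our results concern systems with rational coefficients. Strict inequalities and infinite bounds are allowed. Running times treat a solver for quantifier-free real linear arithmetic as an oracle.

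\begin{itemize}
\item We give a randomized algorithm that always returns the least solution. It performs at most $P$ improvement steps, and with high probability at most
\[
  \kappa\,(\log_2P+2).
\]
Its expected total running time is polynomial in $\kappa$ and the size of the system (Theorem~\ref{t:main}). It need not know $\kappa$, and the bounds hold whichever models the solver returns.

\item With restarts, the algorithm runs in polynomial space. If some strategy iteration, with any improvement operator, solves the system in $J$ steps, then this variant takes $O(NJ\log(2P))$ steps in expectation (Theorem~\ref{t:space}).

\item We exhibit systems with $P=O(\log|\Sigma|)$ on which every strategy iteration needs at least $|\Sigma|/2$ steps (Theorem~\ref{t:lower}). Our algorithm solves them in polynomial time with the oracle. Hence no choice of improvement operator achieves our bounds. Moreover, any algorithm that obtains paths by request must request $\kappa$ of them (Lemma~\ref{l:requests}). With high probability, ours exceeds this by a factor polynomial in the size of the system.
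\end{itemize}

Our steps are heavier than those of \cite{GM11}. We keep several paths per equation, the formulas grow with the number of steps, and evaluation takes polynomially many SMT calls in place of one linear program. The time bounds include the construction of all these formulas.

The bound $P$ comes simply from not forgetting paths. The work lies in the bound in terms of $\kappa$. We query the solver in such a way that, with high probability, \emph{no path is profitable in more than $\log_2P+2$ steps}. In every step some path of the unknown smallest core is profitable, and the bound follows.

\paragraph{Related Work}

\subparagraph{Strategy Iteration}
The algorithm of \cite{GM11,GM12} extends that of Gawlitza and Seidl \cite{GS}. Later work added Boolean state \cite{MSch}, made the iteration local \cite{KMW}, and replaced linear programming by value iteration or min-policy iteration \cite{MSei}. To our knowledge, the number of strategies has remained the best general bound on the number of steps. For parity games, Friedmann \cite{Fri} proved exponential lower bounds for particular improvement rules, and Luttenberger \cite{Lut} used strategies that keep several choices per vertex.

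\subparagraph{Quantified Formulas}
Least template invariants can be obtained by quantifier elimination \cite{Mon}. For bit-vector programs, Zuo, Yao and Ren \cite{ZYR} determine them bit by bit with few calls to a solver for $\exists\forall$ formulas. Our calls are quantifier-free. Counterexample-guided solvers for quantified Boolean formulas \cite{JKMC} store all counterexamples, so that none is repeated. Our bound $P$ is the same observation.

\subparagraph{Reweighting and Hashing}
Doubling the weights of violated constraints is due to Clarkson \cite{Cla}. Our sampling rule adapts the combination of doubling and rounding used for online set cover \cite{AAABN}; see \cite{CKMV} for implicitly given hitting set problems. Sampling from exponentially large sets with an NP oracle has been used for exact learning \cite{BCGKT} and, together with multiplicative weights, for succinct games \cite{FIKU}. We sample by the isolation method of Valiant and Vazirani \cite{VV}. What we add is their application to least solutions over the reals. This requires a formula that carries the weights, a bound on the number of possible approximations, and an evaluation method without quantifier alternation.

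\section{Basics}

\paragraph{Notations}
We write $\CR=\R\cup\{-\infty,\infty\}$ and $\sup\emptyset=-\infty$. Logarithms are binary. An \emph{assignment} maps the unknowns $\vx_1,\dots,\vx_N$ to $\CR$. Assignments are ordered pointwise, and $\bot$ is the least one. An assignment is \emph{rational} if all its finite values are. For a system $\E$ and a rational assignment $\beta$, we write $\|\E\|$ and $\|\beta\|$ for their binary encoding lengths.

\paragraph{SAT Modulo Real Linear Arithmetic}
An \emph{SMT call} submits a Boolean combination of propositional variables and linear inequalities. The answer is either ``unsatisfiable'' or the propositional part of some model. The choice of the model may depend on everything that has happened so far. Existential quantifiers in positive positions stand for fresh variables. \emph{Time} counts all bit operations outside the solver, including those needed to write the formulas.

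\paragraph{Abstract Semantic Equations}
A \emph{system} $\E$ consists of equations
\begin{equation}\label{e:system}
  \vx_i=\sup\{z_0\mid z \text{ satisfies }\varphi_i\},\qquad i=1,\dots,N.
\end{equation}
Here $z=(z_0,z_1,\dots)$ is a finite vector of real variables. The formula $\varphi_i$ is built with $\wedge$ and $\vee$ from atoms $Az\le c$, $Az<c$ and $Az\le\vx_j$, where $A$ is a rational row vector and $c$ is rational. The right-hand sides are monotone. An assignment is a \emph{pre-solution} if every unknown is at most its right-hand side, and a \emph{post-solution} if every unknown is at least its right-hand side. By the Knaster--Tarski theorem, there is a least solution $\rho^*$, and it is also the least post-solution.

The abstract semantic equations of \cite{GM11,GM12} take the form \eqref{e:system} after a polynomial-time translation. Their right-hand sides are maxima of constants and of terms
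\[
 \sup\{T_{j\cdot}x'\mid Tx\le(\vx_{i_1},\dots,\vx_{i_m})^\top,\ \text{statement $s$ can lead from $x$ to $x'$}\},
\]
where $s$ is composed of affine assignments and guards by sequencing and choice. We let $z$ contain a copy of the program variables for each intermediate state. Sequencing becomes $\wedge$, while choice and maximum become $\vee$. A finite constant $c$ becomes $z_0\le c$, and $\infty$ and $-\infty$ become $0\le0$ and $0<0$.

\paragraph{Paths and Cores}
Let $\Psi_i$ be the formula $\varphi_i\wedge(-z_0<-\vx_i)$, and let $\ell\ge2$ be the largest number of atom occurrences in any $\Psi_i$. A \emph{path} of equation $i$ is a set of atom occurrences obtained by descending from the root of $\Psi_i$ into both arguments of each $\wedge$ and exactly one argument of each $\vee$. Equation $i$ has $p_i$ paths. We put
\[
 P=\sum_ip_i,\qquad |\Sigma|=\prod_ip_i,\qquad H=\lfloor\log P\rfloor+2 .
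\]
These numbers can be computed in polynomial time by recursion on the formulas. Note that $P<|\Sigma|+N$.

For a path $\pi$ of equation $i$, let $f_\pi(\rho)$ be the supremum of $z_0$ subject to the atoms that $\pi$ takes from $\varphi_i$, with the unknowns replaced by their values under $\rho$. Each $f_\pi$ is monotone, and the right-hand side of equation $i$ is the maximum of these functions. We call $\pi$ \emph{profitable at $\rho$} if $f_\pi(\rho)>\rho(\vx_i)$. Equivalently, all atoms of $\pi$ can be satisfied simultaneously under $\rho$. Thus $\rho$ is a post-solution iff no path is profitable at $\rho$.

For a set $S$ of paths and an assignment $\beta$, let $\mu_\beta(S)$ be the least $\rho\ge\beta$ at which no path of $S$ is profitable. It exists because, by monotonicity, such assignments are closed under arbitrary meets. The following facts are immediate:
\begin{equation}\label{e:mono}
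 \mu_\beta(S)\text{ is monotone in $\beta$ and $S$},\qquad
 \beta\le\rho^*\ \Longrightarrow\ \mu_\beta(S)\le\rho^* .
\end{equation}

\begin{definition}[Cores]
A set $S$ of paths is a \emph{core} if $\mu_\bot(S)=\rho^*$. The least size of a core is denoted by $\kappa$.
\end{definition}

\begin{example}\label{ex:run}
Let $n\ge2$. A program sets $x$ to $0$ and then repeatedly chooses between two branches. The first adds $1/2$ to $x$ and checks $x\le2^n$. The second picks the $n$ binary digits of a number $j$, checks $x=j$, and adds $1$ to $x$. For the template $x\le\vx$ we obtain
\[
 \vx=\max\bigl(0,\ \min(2^n,\vx+\tfrac12),\ \sup\{j+1\mid j\in\{0,\dots,2^n-1\},\ j\le\vx\}\bigr).
\]
Here $P=2^n+2$ and $\rho^*(\vx)=2^n$. The initialization and the first branch form a core, and $\kappa=2$. Suppose that we always choose the profitable path of greatest value. We then pass through $0,1,2,\dots,2^n$, whether or not we keep the earlier paths.
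\end{example}

\paragraph{Strategies and Schedules}
A \emph{strategy} $\sigma$ is a set containing at most one path of each equation. The system $\E(\sigma)$ has the right-hand sides $f_\pi$ for $\pi\in\sigma$, and $-\infty$ for equations without a path.

\begin{definition}[Schedules]
A \emph{$k$-schedule} of length $J$ is a sequence $G_1,\dots,G_J$ of sets of at most $k$ paths such that the assignments $\beta_0=\bot$ and $\beta_j=\mu_{\beta_{j-1}}(G_j)$ end in $\beta_J=\rho^*$. It is a \emph{strategy iteration} if each $G_j$ is a strategy and $\beta_{j-1}$ is a pre-solution of $\E(G_j)$.
\end{definition}

If $\beta$ is a pre-solution of $\E(\sigma)$, then $\mu_\beta(\sigma)$ is the least solution of $\E(\sigma)$ above $\beta$. Hence every terminating run of the algorithm of \cite{GM11} from $\bot$ is a strategy iteration, whatever improvement operator it uses.

The union $G$ of the sets in a schedule is a core, since $\beta_j\le\mu_\bot(G)$ by induction on $j$. So $\kappa$ is at most the number of different paths used by any strategy iteration. In particular, $\kappa\le NJ$ if there is a strategy iteration of length $J$.

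\section{Lower Bounds}\label{s:lower}

We first explain why $\kappa$ is the natural yardstick. Suppose that an unknown subset $R$ of the paths of $\E$ is present. An algorithm may \emph{request} a path with any property it likes. It receives some such path from $R$, or is told that there is none. It must return $\mu_\bot(R)$ without error.

\begin{lemma}\label{l:requests}
If all paths are present, every terminating execution of such an algorithm receives at least $\kappa$ different paths.
\end{lemma}

\begin{proof}
Let $S$ be the set of paths received. All answers would also have been valid for $R=S$. Therefore $\mu_\bot(S)=\rho^*$.
\end{proof}

Strategy iteration can be exponentially worse than this. The exponential example of \cite[Section~7]{GM11} has exponentially many paths. The case $r=0$ of the next theorem has only linearly many.

\begin{theorem}\label{t:lower}
For all $n\ge1$ and $0\le r\le n$ there is a system of abstract semantic equations of size polynomial in $n$, with $P\le2^r+4n+3$ and $|\Sigma|\le2^{n+1}$, such that:
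\begin{enumerate}
\item every strategy iteration has length at least $2^n\ge|\Sigma|/2$;
\item for $k<2^r$, every $k$-schedule has length at least $2^{n-r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the iterated tent map, a standard source of exponentially many linear pieces (see, e.g., \cite{Tel}). With $l$ ranging over $0,\dots,n-1$, the equations are
\begin{gather*}
 \va_0=\vx,\qquad \vb_0=0,\qquad
 \va_{l+1}=4\min(\va_l,\vb_l)+1,\qquad \vb_{l+1}=2(\va_l+\vb_l),\\
 \vc_l=\max(\va_l,\vb_l),\qquad
 \vx=\max\bigl(-1,\min(1,6^{-n}+g)\bigr),
\end{gather*}
where $g$ abbreviates $6^{-n}(\va_n+\vb_n)+\sum_{l<n}6^{-l-1}(4\vc_l-1)$. For $l\ge n-r$, we do not make $\vc_l$ an unknown but substitute its definition into $g$. These are abstract semantic equations for the identity template: a nonnegative affine combination is an assignment, a minimum is a guard, and a maximum is a choice. Unused argument positions are filled by repeating an argument. The equation for $\vx$ has $2^r+1$ paths, each of the $n-r$ equations for the $\vc_l$ has two, and the others have one. This gives the bounds on $P$ and $|\Sigma|$.

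For real $\theta$, let $y^\theta$ be obtained by setting $\vx=\theta$ and evaluating the other equations in order. It is monotone in $\theta$. Under $y^\theta$, the values $s_l=\va_l+\vb_l$ and $d_l=\va_l-\vb_l$ satisfy
\[
 s_0=d_0=\theta,\qquad 6s_l=s_{l+1}+4\vc_l-1,\qquad d_{l+1}=1-2|d_l| .
\]
The middle identity telescopes to $g=\theta$. Consequently $\rho^*(\vx)=1$.

For $\varepsilon\in\{-1,1\}^n$, put $d_n=0$ and $d_l=\varepsilon_l(1-d_{l+1})/2$. By downward induction, for $l<n$ the number $d_l$ is an odd multiple of $2^{l-n}$, lies in $(-1,1)$, and has sign $\varepsilon_l$. We call $\theta=d_0$ a \emph{test point}. These $d_l$ are the differences under $y^\theta$, so $\theta$ determines $\varepsilon$, and there are $2^n$ test points. At a test point, choosing the smaller argument of $\max(\va_l,\vb_l)$ lowers $g$ by
\begin{equation}\label{e:loss}
 4\cdot6^{-l-1}|d_l|\ \ge\ 4\cdot6^{-l-1}2^{l-n}\ \ge\ 2\cdot6^{-n}.
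\end{equation}

(1) Extend each strategy of the iteration, in some fixed way, to one with a path for every equation. Let $\theta$ be a test point. Take the step $j$ with $\beta_{j-1}(\vx)\le\theta<\beta_j(\vx)$, and let $\sigma$ be its extended strategy. Define $y$ by setting $\vx=\theta$ and evaluating the other equations of $\E(\sigma)$ in order. Since $\beta_{j-1}$ is a pre-solution of $\E(\sigma)$, induction along this order gives $\beta_{j-1}\le y$.

Suppose that $\sigma$ selects the constant $-1$, or the smaller argument of some $\max(\va_l,\vb_l)$. By \eqref{e:loss}, no path of $\sigma$ is then profitable at $y$. Hence $\beta_j\le y$, contradicting $\beta_j(\vx)>\theta$. So $\sigma$ determines the sign vector of $\theta$, and different test points need different steps.

(2) For a test point $\theta$, let $j(\theta)$ be the first $j$ with $\beta_j\not\le y^\theta$. This index is nondecreasing in $\theta$. The set $G_{j(\theta)}$ must contain a path that is profitable at $y^\theta$. By \eqref{e:loss} there is only one such path, namely the path for $\vx$ that follows the last $r$ signs of $\theta$.

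Group the test points by their first $n-r$ signs. Prescribing the signs of $d_0,\dots,d_{l-1}$ confines $\theta$ to an interval on which $d_l$ is affine. Hence each group consists of consecutive test points. A group requires $2^r>k$ different paths, so $j(\theta)$ increases within each of the $2^{n-r}$ groups.
\end{proof}

By the first part, a bound polynomial in $P$ requires leaving the scheme of one path per equation. The second part shows that a fixed budget of $k$ paths at a time does not suffice either. For $r=\lfloor\log k\rfloor+1\le n$, a $k$-schedule has length at least $|\Sigma|/(4k)$, although $P\le2k+4n+3$.

\section{Determining Profitable Paths}\label{s:sample}

We introduce a propositional variable $e_p$ for each node $p$ of the syntax tree of $\Psi_1\vee\dots\vee\Psi_N$, and call $p$ marked if $e_p$ is true. The formula $\Path(e)$ says that the root is marked, that a marked conjunction has both children marked, that a marked disjunction has exactly one child marked, and that an unmarked node has no marked child. Its models correspond bijectively to the paths. For a rational assignment $\rho$, let
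\[
 \Phi(e,\rho)\;:\equiv\;\exists z.\ \bigwedge_{\text{atoms }p}\bigl(e_p\Rightarrow p[\rho]\bigr).
\]
Here $p[\rho]$ is the atom with $\rho$ substituted, and a comparison with $\pm\infty$ is replaced by its truth value. The formula holds iff the path $e$ is profitable at $\rho$. It is essentially the improvement formula of \cite{GM11}.

Let $\rho_0,\dots,\rho_t$ be the approximations computed so far. We want to favor paths that have often been profitable. Put
\[
 v_t(\pi)=\bigl|\{s<t\mid\pi\text{ is profitable at }\rho_s\}\bigr| .
\]
We cannot store a weight for each path. Instead we take new propositional variables $u_0,\dots,u_{t-1}$ and form
\[
 \Gamma_t(e,u)\;:\equiv\;\Path(e)\wedge\Phi(e,\rho_t)\wedge\bigwedge_{s<t}\bigl(u_s\Rightarrow\Phi(e,\rho_s)\bigr).
\]
Let $W_t$ be the set of bit vectors $(e,u)$ that satisfy $\Gamma_t$. A path $\pi$ that is profitable at $\rho_t$ occurs in exactly $2^{v_t(\pi)}$ elements of $W_t$. Other paths do not occur.

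Let $w=\lceil\log(4P)\rceil$. A \emph{draw} from $\Gamma_t$ chooses $w$ affine equations over $\mathrm{GF}(2)$ in the variables $(e,u)$, with all coefficients and constant terms independent and uniform. It submits their conjunction with $\Gamma_t$ to the solver and returns the path of the model, if there is one. With auxiliary variables, each equation is a formula of linear size.

\begin{lemma}\label{l:draw}
Let $|W_t|\le2P$, and let $V$ be a set of paths that together occur in $D$ elements of $W_t$. The probability that none of $K$ independent draws returns a path from $V$ is at most $\exp(-KD/(16P))$.
\end{lemma}

\begin{proof}
A fixed vector satisfies the random equations with probability $2^{-w}$, and two distinct vectors both do so with probability $2^{-2w}$. Since $4P\le2^w<8P$, a fixed element of $W_t$ is the only one to satisfy them with probability at least
\[
 2^{-w}\bigl(1-|W_t|2^{-w}\bigr)\ \ge\ 2^{-w-1}\ \ge\ \frac1{16P}.
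\]
In that case the solver has to return it. Within one draw these events are disjoint. They depend only on the random equations, so they are independent across draws. The probability in question is thus at most $(1-D/(16P))^K$.
\end{proof}

\section{Computing Least Solutions for Sets of Paths}\label{s:eval}

We need two facts about $\mu_\beta(S)$. It takes only singly exponentially many values, although there are $2^P$ sets $S$. It can also be computed with quantifier-free SMT calls. Both facts come from a description of unprofitable paths.

Consider finitely many inequalities $A_kz\lhd_kh_k$ with $\lhd_k\in\{\le,<\}$. A nonempty set $C$ of indices is a \emph{circuit} if the linear dependencies among the rows $A_k$, $k\in C$, are the multiples of a single vector $\lambda^C$ with positive entries. We scale $\lambda^C$ so that its entries sum to $1$, and extend it by zeros. Circuits do not depend on the $h_k$.

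\begin{lemma}\label{l:circuit}
For real $h_k$, the following statements are equivalent.
\begin{enumerate}
\item The inequalities have no common solution.
\item There is a circuit $C$ with $\sum_k\lambda^C_kh_k<0$, or a circuit $C$ with $\sum_k\lambda^C_kh_k=0$ that contains a strict inequality.
\item There are $\lambda\ge0$ and $z$ such that $\sum_k\lambda_kA_k=0$, such that $A_kz\ge h_k$ whenever $\lambda_k>0$, and such that $z$ violates some inequality $k$ with $\lambda_k>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (1). By Motzkin's transposition theorem \cite[Section~7.8]{Sch}, there is $\lambda\ge0$ with $\sum_k\lambda_kA_k=0$ such that either $\lambda^\top h<0$, or $\lambda^\top h=0$ and $\lambda$ is positive on a strict inequality. The cone $\{\lambda\ge0\mid\sum_k\lambda_kA_k=0\}$ is generated by its extreme rays, which are spanned by the vectors $\lambda^C$. Write $\lambda$ as a positive combination of some of them. If one has a negative product with $h$, then (2) holds. Otherwise all these products are zero. Then $\lambda^\top h=0$, so one of the circuits contains a strict inequality, and again (2) holds.

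Assume (2), and put $\eta=-\sum_k\lambda^C_kh_k\ge0$. The vector $(h_k+\eta)_{k\in C}$ is orthogonal to all dependencies among the rows of $C$. Hence some $z$ satisfies $A_kz=h_k+\eta$ for all $k\in C$. If $\eta>0$, it violates all inequalities of $C$. If $\eta=0$, it violates the strict ones. This gives (3) with $\lambda=\lambda^C$.

Assume (3), and let $z'$ be a solution. Then $A_kz'\le A_kz$ whenever $\lambda_k>0$, with strict inequality at the violated index. Summing with the weights $\lambda_k$ gives $0<0$. So (1) holds.
\end{proof}

From now on let
\[
 M=(N2^{\ell+1})^N,\qquad Y_\beta=\{\mu_\beta(S)\mid S\text{ a set of paths}\}.
\]

\begin{lemma}\label{l:few}
For rational $\beta$ we have $|Y_\beta|\le M$. Moreover, there is a fixed polynomial $q$ such that every finite value of an element of $Y_\beta$ is a fraction whose numerator and denominator are at most $2^{q(\|\E\|+\|\beta\|)}$ in absolute value.
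\end{lemma}

\begin{proof}
The atoms of $\Psi_i$ have the form $A_kz\lhd_kh_k$, where $h_k$ is a constant, an unknown, or $-\vx_i$. Each circuit $C$ among them defines an affine form $L_C=\sum_k\lambda^C_kh_k$ in the unknowns. In total there are at most $N2^\ell$ circuits.

Let $y=\mu_\beta(S)$, and let $F$ be the set of unknowns that are finite under $y$. Call a circuit \emph{relevant} if its atoms mention only unknowns from $F$. Suppose that $y'$ is finite on $F$, agrees with $y$ elsewhere, and gives each relevant $L_C$ the same sign ($-$, $0$ or $+$) as $y$ does. Then the same paths are profitable at $y$ and at $y'$. Indeed, an atom with right-hand side $-\infty$ makes a path unprofitable, an atom with right-hand side $\infty$ can be dropped, and Lemma~\ref{l:circuit}(2) applies to the remaining atoms.

Among the equations $L_C=0$ for relevant $C$ and $\vx=\beta(\vx)$ for $\vx\in F$, collect those that $y$ satisfies. We claim that $y|_F$ is their only solution. Otherwise the homogeneous system has a solution $\xi\ne0$. Changing its sign if necessary, we may assume that $\xi$ has a negative entry. For small $\eta>0$, the assignment $y'=y+\eta\xi$ satisfies $y'\ge\beta$ and preserves all relevant signs. No path of $S$ is profitable at $y'$, and therefore $y\le y'$. This contradicts the choice of $\xi$.

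Thus $y$ is determined by a list of $N$ equations: $|F|$ independent ones from our collection, and $\vx=\infty$ or $\vx=-\infty$ for each remaining unknown. Each list entry is one of at most $N2^\ell+3N\le N2^{\ell+1}$ equations. This proves $|Y_\beta|\le M$. The size bound follows from Cramer's rule, applied first to the vectors $\lambda^C$ and then to the $|F|$ equations.
\end{proof}

The usual certificate of unsolvability contains the products $\lambda_kh_k$, which are nonlinear when $h_k$ is unknown. Condition (3) of Lemma~\ref{l:circuit} avoids them by complementary slackness, a device familiar from bilevel programming \cite{FM}.

\begin{lemma}\label{l:eval}
For rational $\beta$, the assignment $\mu_\beta(S)$ can be computed in time polynomial in $\|\E\|$, $\|\beta\|$ and $|S|$. The number of SMT calls is polynomial in $\|\E\|+\|\beta\|$.
\end{lemma}

\begin{proof}
Represent each unknown by a real variable and two exclusive flags for $\pm\infty$. A comparison involving an unknown then becomes a case distinction. For a path $\pi$ with atoms $A_kz\lhd_kh_k$, let $\Theta_\pi$ be
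\begin{align*}
 \bigvee_k(h_k=-\infty)\ \vee\ \exists\lambda,z.\ \Bigl(&\lambda\ge0\ \wedge\ \sum_k\lambda_kA_k=0\ \wedge\ \bigwedge_k(\lambda_k=0\vee A_kz\ge h_k)\\
 &\wedge\ \bigvee_k\bigl(\lambda_k>0\wedge\neg(A_kz\lhd_kh_k)\bigr)\Bigr).
\end{align*}
This formula is linear because the $A_k$ are constant. It forces $\lambda_k=0$ when $h_k=\infty$. By Lemma~\ref{l:circuit}, it holds exactly for the assignments at which $\pi$ is not profitable. Hence $\mu_\beta(S)(\vx_i)\le c$ iff
\[
 \vx_i\le c\ \wedge\ \bigwedge_j\vx_j\ge\beta(\vx_j)\ \wedge\ \bigwedge_{\pi\in S}\Theta_\pi
\]
is satisfiable.

Let $B=q(\|\E\|+\|\beta\|)$. By Lemma~\ref{l:few}, the tests $c=-\infty$ and $c=2^B$ detect infinite values. For a finite value, $3B+2$ bisections of $[-2^B,2^B]$ give an interval of length less than $2^{-2B}$. It contains only one fraction with denominator at most $2^B$. Continued fractions recover this fraction in polynomial time \cite[Section~5.1]{GLS}.
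\end{proof}

\section{The Improvement Algorithm}\label{s:alg}

\begin{algo}\label{a:main}
The input is a system $\E$, a rational assignment $\beta\le\rho^*$, and a rational $\delta\in(0,\frac12]$. Put $K=12\lceil\log(M/\delta)\rceil$, $S_0=\emptyset$ and $\rho_0=\beta$. For $t=0,1,2,\dots$:
\begin{enumerate}
\item Submit $\Path(e)\wedge\Phi(e,\rho_t)$. If it is unsatisfiable, return $\rho_t$. Otherwise record the path of the model.
\item Make $K$ independent draws from $\Gamma_t$ and record the paths returned.
\item Add the recorded paths to $S_t$ to obtain $S_{t+1}$. Compute $\rho_{t+1}=\mu_\beta(S_{t+1})$.
\end{enumerate}
An iteration that does not return is an \emph{improvement step}.
\end{algo}

\paragraph{Termination}
Correctness does not depend on the random choices.

\begin{lemma}\label{l:correct}
The $\rho_t$ form an ascending sequence in $Y_\beta$ that is bounded by $\rho^*$. Algorithm~\ref{a:main} returns $\rho^*$ after at most $P$ improvement steps.
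\end{lemma}

\begin{proof}
We have $\rho_t=\mu_\beta(S_t)$ for all $t$, so the first claim follows from \eqref{e:mono}. No path of $S_t$ is profitable at $\rho_t$. The path found in line~1 is therefore new, and there are at most $P$ steps. The value returned is a post-solution bounded by $\rho^*$, hence equal to $\rho^*$.
\end{proof}

\paragraph{Counting the Steps}
Each time a path is profitable, its multiplicity in later sets $W_t$ doubles. Once it is drawn, it is never profitable again. The difficulty is that Lemma~\ref{l:draw} applies only while $W_t$ is small, and $W_t$ depends on the earlier draws. We deal with this by considering all possible approximations at once.

\begin{lemma}\label{l:key}
With probability at least $1-\delta$, no path is profitable at more than $H$ of the assignments $\rho_0,\rho_1,\dots$
\end{lemma}

\begin{proof}
For $y\in Y_\beta$, let $V(y)$ be the set of paths that are profitable at $y$. Let $D_t(y)$ be the number of elements of $W_t$ whose path lies in $V(y)$. The nonzero multiplicities of a path $\pi$ in $W_0,\dots,W_{t-1}$ are $1,2,\dots,2^{v_t(\pi)-1}$. Hence
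\[
 \sum_{s<t}D_s(y)=\sum_{\pi\in V(y)}\bigl(2^{v_t(\pi)}-1\bigr).
\]
Taking $y=\rho_t$, we obtain
\begin{equation}\label{e:W}
 |W_t|=\sum_{\pi\in V(\rho_t)}2^{v_t(\pi)}\ \le\ P+\sum_{s<t}D_s(\rho_t).
\end{equation}

Let $\tau$ be the first $t$ for which $W_t=\emptyset$ or $|W_t|>2P$. The first case occurs exactly when the algorithm returns, so $\tau\le P$. Whether $\tau=t$ is determined by the history before iteration $t$. For fixed $y\in Y_\beta$ and $t\le\tau$, define
\[
 Z_t(y)=\begin{cases}
  \exp\Bigl(\dfrac{K}{16P}\displaystyle\sum_{s<t}D_s(y)\Bigr)&\text{if }S_t\cap V(y)=\emptyset,\\[2mm]
  0&\text{otherwise.}
 \end{cases}
\]
Then $Z_0(y)=1$. Condition on a history before iteration $t$ with $t<\tau$. It determines $W_t$ and $D_t(y)$, and $|W_t|\le2P$. If $Z_t(y)=0$, or if some draw returns a path from $V(y)$, then $Z_{t+1}(y)=0$. In any case,
\[
 Z_{t+1}(y)\le Z_t(y)\exp\bigl(KD_t(y)/(16P)\bigr).
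\]
By Lemma~\ref{l:draw}, the conditional expectation of $Z_{t+1}(y)$ is therefore at most $Z_t(y)$. So $Z_{\min(t,\tau)}(y)$ is a nonnegative supermartingale, and $Z_\tau(y)$ has expectation at most $1$.

By Markov's inequality and Lemma~\ref{l:few}, with probability at least $1-M\exp(-K/16)\ge1-\delta$ we have
\[
 Z_\tau(y)\le\exp(K/16)\qquad\text{for all }y\in Y_\beta .
\]
Assume this, and take $y=\rho_\tau$. Since $S_\tau\cap V(\rho_\tau)=\emptyset$, we get $\sum_{s<\tau}D_s(\rho_\tau)\le P$. Now \eqref{e:W} gives $|W_\tau|\le2P$. By the definition of $\tau$, the algorithm returns in iteration $\tau$, and $|W_t|\le2P$ holds throughout the run.

Finally, let $\rho_t$ be the last assignment at which a path $\pi$ is profitable. Then $2^{v_t(\pi)}\le|W_t|\le2P$. Hence $\pi$ is profitable at $v_t(\pi)+1\le H$ assignments.
\end{proof}

After the algorithm has returned, let $\rho_t$ denote the returned value for all later $t$. The next lemma says that the algorithm keeps pace with every set of paths simultaneously.

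\begin{lemma}\label{l:dominate}
With probability at least $1-\delta$, we have $\rho_{|G|H}\ge\mu_\beta(G)$ for all sets $G$ of paths.
\end{lemma}

\begin{proof}
Assume the conclusion of Lemma~\ref{l:key}. At most $|G|H$ of the assignments $\rho_0,\dots,\rho_{|G|H}$ admit a profitable path from $G$. So one of them admits none. That assignment is at least $\beta$, and hence at least $\mu_\beta(G)$. The claim follows because the sequence ascends.
\end{proof}

We can now state our main result.

\begin{theorem}\label{t:main}
Let $\E$ be a system of the form \eqref{e:system}, for instance a system of abstract semantic equations with rational coefficients. Run Algorithm~\ref{a:main} with $\beta=\bot$.
\begin{enumerate}
\item It always returns the least solution of $\E$, after at most $P$ improvement steps.
\item With probability at least $1-\delta$, it performs at most $\kappa(\lfloor\log P\rfloor+2)$ improvement steps.
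\item Each step makes $O(N(\ell+\log N)+\log(1/\delta))$ SMT calls to find paths, and a number polynomial in $\|\E\|$ to evaluate them. The first $t$ steps take time polynomial in $t$, $\|\E\|$ and the encoding length of $\delta$.
\end{enumerate}
In particular, with the SMT solver as an oracle, the least solution can be computed without error in expected time polynomial in $\kappa$ and $\|\E\|$.
\end{theorem}

\begin{proof}
Part (1) is Lemma~\ref{l:correct}. For (2), apply Lemma~\ref{l:dominate} to a smallest core. It gives $\rho_{\kappa H}\ge\rho^*$, so $\rho_{\kappa H}=\rho^*$ and no further step is made.

For (3), a step makes $K+1$ calls to find paths, so $|S_t|\le t(K+1)$. By Lemma~\ref{l:few}, the size of each $\rho_t$ is polynomial in $\|\E\|$, independently of $t$. Hence the formulas of the draws have size polynomial in $t$ and $\|\E\|$. Lemma~\ref{l:eval} covers the evaluation.

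For the last statement, take $1/\delta$ to be an integer. By (3), there is an integer constant $c\ge1$ such that a run with $t$ steps takes time $O\bigl((t+1)^c(\|\E\|+\log(1/\delta))^c\bigr)$. Choose $\delta=(P+1)^{-c}$. Both $\log(1/\delta)$ and $H$ are polynomial in $\|\E\|$. Runs with at most $\kappa H$ steps therefore take time polynomial in $\kappa$ and $\|\E\|$. The other runs have total probability at most $\delta$ and at most $P$ steps each. They contribute $O\bigl((\|\E\|+\log(1/\delta))^c\bigr)$ to the expectation.
\end{proof}

Lines 1 and 2 are requests in the sense of Lemma~\ref{l:requests}. With probability at least $1-\delta$ there are at most $\kappa H(K+1)+1$ of them, whereas $\kappa$ are necessary.

\begin{example}
In Example~\ref{ex:run} we have $\kappa=2$ and $H=n+2$. With probability at least $1-\delta$, Algorithm~\ref{a:main} takes at most $2n+4$ steps, while the greedy choice takes $2^n+1$. On the systems of Theorem~\ref{t:lower} with $r=0$, it always takes at most $4n+4$ steps, while every strategy iteration takes at least $2^n$.
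\end{example}

\section{An Upper Bound in Polynomial Space}\label{s:space}

The memory of Algorithm~\ref{a:main} grows with the number of steps, whereas the algorithm of \cite{GM11} runs in polynomial space. We regain this property by restarting from time to time. To keep the numbers short, we round at each restart.

Let $B=q(\|\E\|+\|\bot\|)$. Let $Q$ consist of $\pm\infty$ and of the fractions in $[-2^B,2^B]$ with denominator at most $2^B$. By Lemma~\ref{l:few}, all values of $\rho^*$ lie in $Q$. A rational number can be rounded up to $Q$ in polynomial time, since continued fractions yield its two neighbors among the fractions of bounded denominator \cite[Section~5.1]{GLS}.

\begin{algo}\label{a:restart}
The input is a system $\E$ and an integer $k\ge1$. Start with $\beta=\bot$ and repeat the following \emph{phase}. Run Algorithm~\ref{a:main} from $\beta$ with $\delta=\frac12$ for at most $kH$ improvement steps. If it returns, return its result. Otherwise round each value of $\rho_{kH}$ up to $Q$, take the result as the new $\beta$, and discard all stored paths and approximations.
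\end{algo}

\begin{theorem}\label{t:space}
Suppose that $\E$ has a $k$-schedule of length $J$. Then Algorithm~\ref{a:restart} returns the least solution after at most $2kHJ$ improvement steps in expectation. Its space, and the time of each phase, are polynomial in $k$ and $\|\E\|$.

In particular, if some strategy iteration has length $J$, then $k=N$ gives polynomial space and at most $2NHJ$ steps in expectation.
\end{theorem}

\begin{proof}
If $\beta\le\rho^*$, then $\rho_{kH}\le\rho^*$ by Lemma~\ref{l:correct}. Rounding up preserves this inequality, because $\rho^*$ has its values in $Q$. So $\beta$ ascends and stays below $\rho^*$, and any value returned is $\rho^*$. The size of $\beta$ is always polynomial in $\|\E\|$. The time bound for a phase follows as in Theorem~\ref{t:main}(3). It implies the space bound. This includes the solver, since an SMT call can be answered in space polynomial in its length.

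Let $G_1,\dots,G_J$ be the schedule, with assignments $\beta_0,\dots,\beta_J$. Call a phase that starts from $\beta$ \emph{successful} if it ends at or above $\mu_\beta(G)$ for every set $G$ of at most $k$ paths. By Lemma~\ref{l:dominate}, each phase is successful with probability at least $\frac12$, whatever happened before. By \eqref{e:mono}, a successful phase that starts at or above $\beta_{j-1}$ ends at or above $\beta_j$. After $J$ successful phases we have thus reached $\rho^*$, and no further step is made. This takes at most $2J$ phases in expectation, each with at most $kH$ steps.

The last claim holds because a strategy iteration is an $N$-schedule.
\end{proof}

The algorithm is not given the schedule. It therefore competes with the best sequence of improvements for each individual system. With a slightly larger budget it can also be exponentially better than that sequence. The systems of Theorem~\ref{t:lower} with $r=0$ have $P\le2N$, and hence a $2N$-schedule of length one.

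\section{Conclusion}

We have shown that least template invariants of affine programs over the reals can be computed, with an SMT oracle, in expected time polynomial in the size of the input and the number of paths that determine the invariant. The worst-case number of improvement steps drops from the product of the path counts to their sum, which no choice of improvement operator achieves. In polynomial space, one can still come within a polynomial factor of the shortest strategy iteration.

We have not implemented the method. Our bounds do not measure the work inside the solver, and both the parity constraints and the evaluation formulas may be costly in practice. We also leave open whether a deterministic algorithm can achieve a running time polynomial in $\kappa$ and $\|\E\|$ with the same oracle.

\end{document}
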